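# Regret of Bandit Precoder Selection for Rate-Splitting Multiple Access: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang, Mao, and Shao proposed the algorithm PBR for precoder selection under a long-term power constraint and stated a regret bound for it. We show that this bound is false as stated, so it cannot be proved at its printed strength. We then prove a corrected bound for the unchanged algorithm. The correction puts the codebook size under the square root, scales the exploration parameter with the range of the rates, and adds a term that is zero when one precoder is probed per slot. Counterexamples show that none of these changes can be omitted. The proof consists of one deterministic inequality and two moment estimates. The same argument gives a corrected power guarantee and, for a variant of PBR, vanishing regret with any number of probes.**

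## I. Introduction

In rate-splitting multiple access (RSMA), a base station (BS) superposes a common stream on the users' private streams. A BS without channel knowledge can probe $N$ of the $J$ precoders in a codebook and transmit with the best one. Wang *et al.* [1] designed PBR to choose the probes by combining upper confidence bounds (UCB) with a virtual queue. Their main result [1, Theorem 2] asserts, in the notation recalled below, that

$$
\mathrm{Reg}(T)\le \frac DV+\frac{\Delta r+(\Delta r+1)NH_\lambda}{T}+4\lambda\sqrt{\frac{N\log T}{T}},\qquad H_\lambda\triangleq\sum_{t\ge1}t^{-2\lambda^2}. \tag{1}
$$

The closest earlier analysis is that of Li *et al.* [2] for additive rewards, which builds on Neely's drift method [3]. Following it, [1] uses conditional drifts, an auxiliary policy, and a case analysis over several confidence events. Liu *et al.* [4] separated the drift from the estimation errors directly and controlled the latter by confidence sets. Sarkar and Sinha [5] derived regret and constraint bounds from a single inequality, for a different algorithm based on a regression oracle. Neely [6] analyzed the drift method without strict feasibility.

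Our proof uses the separation in [4]. From Russo and Van Roy [7] and Bubeck and Liu [8] it takes the idea of comparing an index with the true mean in expectation. The reindexing of errors by arm and sample count also appears in [8]. Our simplification is to treat the queue on each sample path and to bound the two estimation errors by one exponential moment and one variance. No auxiliary policy or confidence event is needed.

The obstacles to (1) also have precedents. Chen *et al.* [9] pointed out that an expected maximum is not determined by the means. Auer *et al.* [10] proved that worst-case regret grows with the number of arms. Salomon *et al.* [11] studied the failure of UCB under insufficient exploration. We know of no earlier correction of (1).

The results of this paper are the following.

- **Short Proof**: We prove a corrected regret bound and a corrected power guarantee for PBR.
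- **Extension**: We obtain vanishing regret for every $N$ by learning sets of precoders.
- **Counterexamples**: We refute (1), and the power guarantee of [1] for $N=2$, within the RSMA model.

Sections II and III give the model and the algorithms. Section IV states the theorems, Section V gives the counterexamples, and Section VI concludes. The theorems are proved in the appendices.

*Notation:* $[x]^+\triangleq\max\{x,0\}$, and $\log$ is the natural logarithm. A sum $\sum_t$ without limits runs over $1\le t\le T-1$.

## II. System Model and Problem Formulation

### A. Basic Model

A BS with $L$ antennas serves $K$ users in slots $0,\dots,T-1$. The channels $(\mathbf h_k(t))_k$ are i.i.d. across slots. Precoder $i\in\{1,\dots,J\}$ is a matrix $[\mathbf p_{i,\mathrm c},\mathbf p_{i,1},\dots,\mathbf p_{i,K}]$. Its power $P_i\in[0,p_{\max}]$ is its squared Frobenius norm. With $g_{kj}=|\mathbf h_k^H(t)\mathbf p_{i,j}|^2$, its sum-rate is

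$$
R_i(t)=\min_k\log_2\Big(1+\frac{g_{k\mathrm c}}{1+\sum_{j=1}^K g_{kj}}\Big)+\sum_{k=1}^K\log_2\Big(1+\frac{g_{kk}}{1+\sum_{j=1,j\ne k}^K g_{kj}}\Big). \tag{2}
$$

As in [1], $R_i(t)$ has mean $\mu_i$ and lies in a known interval $[r_{\min},r_{\max}]$ of length $\Delta r$. Rates within a slot may be dependent.

In slot $t\ge1$, the BS chooses a set $S(t)$ of $N$ precoders using past observations and, possibly, independent randomness. It observes their rates and transmits with the best, resolving ties by a fixed rule. For an $N$-set $S$, let $X_S(t)\triangleq\max_{i\in S}R_i(t)$, and let $C_S(t)$ be the power of the maximizer. Denote their means by $\rho_S$ and $c_S$. The rate and power of slot $t$ are $R(t)=X_{S(t)}(t)$ and $P(t)=C_{S(t)}(t)$.

### B. Problem Formulation

The power constraint is

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[P(t)]\le p. \tag{3}
$$

Following [1, Appendix A], the benchmark is the best feasible stationary randomized policy. With $q$ ranging over distributions on $N$-sets, define

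$$
\mathrm{Rew}^*\triangleq\max_q\Big\{\sum_Sq_S\rho_S:\ \sum_Sq_Sc_S\le p\Big\}, \tag{4}
$$

$$
\mathrm{Reg}(T)\triangleq\mathrm{Rew}^*-\frac1T\sum_{t=0}^{T-1}\mathbb E[R(t)]. \tag{5}
$$

PBR judges a set by $\mu_S\triangleq\max_{i\in S}\mu_i$ and $P_S\triangleq\max_{i\in S}P_i$. We therefore also define

$$
\mathrm{Rew}^\circ\triangleq\max_q\Big\{\sum_Sq_S\mu_S:\ \sum_Sq_SP_S\le p\Big\},\qquad \Gamma\triangleq\mathrm{Rew}^*-\mathrm{Rew}^\circ. \tag{6}
$$

Problem (6) is feasible exactly when $p\ge p_0\triangleq\min_SP_S$. For $N=1$, problems (4) and (6) coincide, so $\Gamma=0$ and $p\ge p_0$ is just feasibility.

## III. Algorithm Design

### A. Online Learning in PBR

In slot $0$, the BS probes every precoder once and may transmit with any of them. For $t\ge1$, let $z_i(t)\in\{1,\dots,t\}$ count the observations of precoder $i$ before slot $t$, and let $\bar R_i(t)$ be their average. Given $\lambda>0$, the indices are

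$$
\hat R_i(t)\triangleq\min\Big\{\bar R_i(t)+\lambda\sqrt{\frac{\log t}{z_i(t)}},\ r_{\max}\Big\},\qquad \hat R_S(t)\triangleq\max_{i\in S}\hat R_i(t). \tag{7}
$$

### B. Online Control in PBR

Given $V>0$ and $Q(0)=Q(1)=0$, PBR runs the following steps for $t\ge1$:

$$
S(t)\in\operatorname*{argmax}_{|S|=N}\ \big\{V\hat R_S(t)-Q(t)P_S\big\}, \tag{8}
$$

$$
Q(t+1)=[Q(t)+P(t)-p]^+. \tag{9}
$$

Rule (8) is [1, (24)], which Algorithm 1 of [1] executes. The appendices of [1] replace $P_S$ by $C_S(t)$. For $N=1$ this changes nothing, and for $N\ge2$ that quantity is in general unknown before probing. All our results hold for every way of breaking ties in (8).

### C. A Set-Level Variant

The variant Set-PBR treats each of the $M\triangleq\binom JN$ sets as one arm, a reduction discussed in [12]. It estimates costs by lower confidence bounds, as in [13].

Let $\bar X_S(t)$ and $\bar C_S(t)$ be the averages over slot $0$ and the slots $1\le\tau<t$ with $S(\tau)=S$. Let $z_S(t)$ count these slots, and put

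$$
\hat X_S(t)\triangleq\min\Big\{\bar X_S(t)+\lambda\sqrt{\tfrac{\log t}{z_S(t)}},\ r_{\max}\Big\},\qquad
\check C_S(t)\triangleq\Big[\bar C_S(t)-p_{\max}\sqrt{\tfrac{\log t}{z_S(t)}}\Big]^+.
$$

Set-PBR selects a maximizer of $V\hat X_S(t)-Q(t)\check C_S(t)$ and uses $\check C_{S(t)}(t)$ in place of $P(t)$ in (9).

## IV. Performance Analysis

Throughout, $D\triangleq\frac12\max\{(p_{\max}-p)^2,p^2\}$, as in [1].

### A. Power Constraint Guarantee

**Theorem 1:** *Let $p\ge p_0$. For all $\lambda,V>0$ and $T\ge1$, every sample path of PBR satisfies*

$$
\frac1T\sum_{t=0}^{T-1}P(t)\le p+\frac{p_{\max}}T+\sqrt{\frac{2(D+V\Delta r)}T}.
$$

*In particular, (3) holds. If $\epsilon\triangleq p-p_0>0$, then also $\frac1T\sum_{t=0}^{T-1}Q(t)\le(D+V\Delta r)/\epsilon$.*

**Remark 1:** For $N=1$, this contains [1, Theorem 1]. For $N=2$, strict feasibility of (4), which is the hypothesis used in [1, Appendix B], does not suffice (Section V-D).

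### B. Regret Bound

**Theorem 2:** *Let $p\ge p_0$ and $\lambda\ge\Delta r/\sqrt2$. For all $1\le N\le J$, $V>0$, and $T\ge1$, PBR satisfies*

$$
\mathrm{Reg}(T)\le\Gamma+\frac DV+\frac{\Delta r}T+4\lambda\sqrt{\frac{J\log T}T}. \tag{10}
$$

**Remark 2:** The term $D/V$ and the constant $4$ are those of (1), and the term containing $H_\lambda$ has disappeared. When $\Delta r\le1$, the theorem covers every $\lambda$ for which $H_\lambda$ is finite. Section V shows that $\Gamma$ cannot be deleted, that the last term has the right order, and that some condition relating $\lambda$ to $\Delta r$ is necessary. We do not claim that the constant $1/\sqrt2$ is optimal.

### C. Vanishing Regret with Several Probes

**Theorem 3:** *Let (4) be feasible and $\lambda\ge\Delta r/\sqrt2$. For every $V>0$, Set-PBR satisfies (3), and for all $T\ge1$,*

$$
\mathrm{Reg}(T)\le\frac DV+\frac{p_{\max}^2}{V\sqrt T}+\frac{\Delta r}T+4\lambda\sqrt{\frac{M\log T}T}.
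$$

**Remark 3:** For a fixed codebook, this recovers the order $O(1/V+\sqrt{\log T/T})$ announced in [1], against the original benchmark. The price is a different algorithm and the factor $\sqrt M$.

## V. Counterexamples

Any positive powers and any bounded nonnegative i.i.d. rate vectors occur in the model. To see this, take $L\ge J$, set the private precoders to zero, and let $\mathbf p_{i,\mathrm c}=\sqrt{P_i}\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Give every user the channel $\sum_i\sqrt{(2^{R_i(t)}-1)/P_i}\,\mathbf e_i$. Then (2) returns $R_i(t)$.

It therefore suffices to specify rates and powers. In every example, $p=2$, $p_{\max}=3$, $D=2$, and (4) is strictly feasible. Except in Section V-C, $[r_{\min},r_{\max}]=[0,1]$. A benchmark that knew the instantaneous channels would only increase the regret.

### A. The Term $\Gamma$ Cannot Be Deleted

Let $J=3$, $N=2$, and $(P_1,P_2,P_3)=(1,1,3)$. Let $R_1=R_2=2/3$, and let $R_3$ be uniform on $\{0,1\}$. Always probing $\{1,3\}$ uses mean power $2$ and earns $\mathrm{Rew}^*=5/6$. Under PBR, $\mathbb E[R(t)]=2/3+x_t/6$ for $t\ge1$, where $x_t\triangleq\Pr\{3\in S(t)\}$.

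Call slot $t$ *exceptional* if $3\in S(t)$ and $\hat R_3(t)>2/3$. With $n=z_3(t)$, this requires that $n\le144\lambda^2\log T$ or that the first $n$ observations of $R_3$ average more than $7/12$. These observations are i.i.d. (Appendix C), so the latter event has probability at most $36/n$ by Chebyshev's inequality. Different exceptional slots have different $n$. Their expected number is therefore $O(\log T)$.

Suppose that precoder $3$ transmits in slot $t-1\ge1$, which has probability $x_{t-1}/2$. Then $Q(t)\ge1$. Since $\hat R_1(t),\hat R_2(t)\ge2/3$, the unique maximizer in (8) is $\{1,2\}$ unless $\hat R_3(t)>2/3$. Hence

$$
x_t+x_{t-1}/2\le1+\Pr\{t\text{ is exceptional}\}.
$$

Summing gives $\sum_tx_t\le2T/3+O(\log T)$. For every fixed $\lambda$, uniformly in $V$,

$$
\mathrm{Reg}(T)\ge\frac1{18}-O\Big(\frac{\log T}T\Big).
$$

For $\lambda=1$ and $V=100$, the right side of (1) tends to $1/50$, so (1) fails. Moreover, no choice of $V$ makes the regret vanish.

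The corresponding error in [1, Appendix C] is to replace $R_{i'}(t)$ by $\mu_{i'}$ in expectation, although $i'$ is chosen using the rates of slot $t$.

### B. The Bound Must Depend on $J$

Fix $\lambda$ and $J\ge9$. Let $N=1$ and all $P_i=1$, so that $Q\equiv0$. Let $R_1=\delta\triangleq\frac\lambda2\sqrt{J\log T/T}$ and $R_i=0$ for $i\ge2$, with $T$ large.

Suppose that precoder $1$ is selected more than $T/2$ times, the last time in slot $t$. Then $t\ge z_1(t)>T/2$, and some $i\ge2$ has $z_i(t)\le1+T/(2J-2)\le T/J$. The inequalities $\hat R_i(t)\le\hat R_1(t)<1$ give

$$
\delta\ge\lambda(\sqrt J-\sqrt2)\sqrt{\log(T/2)/T}.
$$

This is false for large $T$, because $\sqrt J-\sqrt2>\sqrt J/2$. Consequently,

$$
\mathrm{Reg}(T)\ge\delta\Big(\frac12-\frac1T\Big)=\Big(\frac14-o(1)\Big)\lambda\sqrt{\frac{J\log T}T}.
$$

This contradicts (1) for $J=400$, $\lambda=1$, and $V=T$. The corresponding error in [1, Appendix C] is the step $\sum_i\sqrt{z_i}\le\sqrt{\sum_iz_i}$.

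### C. The Parameter $\lambda$ Must Scale with $\Delta r$

Fix $\lambda>1/\sqrt2$ and $V$. Let $J=2$, $N=1$, $P_1=P_2=1$, and $u=2\lambda\sqrt{\log T}$. Let $R_1$ be uniform on $\{0,3u\}$, let $R_2=u$, and take $[r_{\min},r_{\max}]=[0,3u]$.

If $R_1(0)=0$, then $\hat R_1(t)<u\le\hat R_2(t)$ throughout, and precoder $1$ is never selected. Thus $\mathbb E[R(t)]\le5u/4$ for $t\ge1$, while $\mathrm{Rew}^*=3u/2$. It follows that $\mathrm{Reg}(T)\ge u/4-3u/T\to\infty$. The right sides of (1) and (10) both tend to $D/V$.

The corresponding error in [1, Appendix C] is to apply Hoeffding's inequality as though $\Delta r\le1$.

### D. Strict Feasibility Does Not Give the Power Guarantee

Let $J=3$ and $N=2$, with constant rates $(1/2,1,0)$ and powers $(1,3,3)$. The set $\{1,3\}$ uses power $1<p$, and the other two sets use power $3$.

Here $P_S=3$ for all $S$, and $\hat R_2(t)=1$. Hence (8) selects $\{1,3\}$ only if $\max\{\hat R_1(t),\hat R_3(t)\}=1$, which requires $\min\{z_1(t),z_3(t)\}\le4\lambda^2\log T$. Each such selection increases both counts, so there are at most $4\lambda^2\log T$ of them. The average power tends to $3>p$.

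## VI. Conclusion

The regret bound of [1] fails as stated. Its corrected form (10) follows from one sample-path inequality and two moment estimates. With one probe per slot, PBR achieves the announced order in $V$ and $T$. With two probes its regret can stay bounded away from zero, and learning whole sets restores that order.

## Appendix A: Derivation of the Per-Slot Inequality

For every $t\ge1$ and every $N$-set $S$, on every sample path,

$$
\begin{aligned}
\tfrac12Q(t+1)^2-\tfrac12Q(t)^2
&\le D+Q(t)\big(P_{S(t)}-p\big)\\
&\le D+V\big(\hat R_{S(t)}(t)-\hat R_S(t)\big)+Q(t)(P_S-p).
\end{aligned} \tag{11}
$$

The first step squares (9) and uses $(P(t)-p)^2\le2D$ and $P(t)\le P_{S(t)}$. The second is (8).

## Appendix B: Proof of Queue Stability (Theorem 1)

In (11), choose $S$ with $P_S=p_0$ and sum over $t$. All indices lie in $[r_{\min},r_{\max}]$, so

$$
\tfrac12Q(T)^2+(p-p_0)\sum_tQ(t)\le T(D+V\Delta r).
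$$

Both terms on the left are nonnegative. The second gives the queue bound. The first gives the power bound, because $\sum_t(P(t)-p)\le Q(T)$ by (9) and $P(0)\le p_{\max}$. ∎

## Appendix C: Proof of the Regret Bound (Theorem 2)

We use two standard facts. A centered random variable $Z$ with values in an interval of length $\Delta r$ satisfies $\mathbb E Z^2\le\Delta r^2/4$. By Hoeffding's lemma [14], it also satisfies $\mathbb Ee^{\theta Z}\le e^{\theta^2\Delta r^2/8}$ for all real $\theta$.

Let $Y_{i,n}$ be the average of the first $n$ observations of precoder $i$, minus $\mu_i$. To define it for all $n$, let every precoder be probed in all slots after the horizon. For fixed $i$, these observations are i.i.d. with the law of $R_i(0)$. Indeed, the event that the $n$th observation occurs in slot $t$, together with the observations before that slot, is independent of $R_i(t)$, and we may sum over $t$.

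Let $\alpha\ge1$ satisfy $\alpha\Delta r^2\le2\lambda^2$. Theorem 2 needs only $\alpha=1$. The two facts give

$$
\mathbb EY_{i,n}^2\le\frac{\lambda^2}{2n},\qquad \mathbb Ee^{-\theta Y_{i,n}}\le\exp\Big(\frac{\theta^2\lambda^2}{4\alpha n}\Big). \tag{12}
$$

**Lemma 1:** *For every $i$, every $t\ge1$, and every choice of $a(t)\in S(t)$,*

$$
\mathbb E\big[\mu_i-\hat R_i(t)\big]^+\le\tfrac\lambda2\,t^{1/2-\alpha}, \tag{13}
$$

$$
\sum_t\mathbb E\big[\hat R_{a(t)}(t)-\mu_{a(t)}\big]\le3\lambda\sqrt{JT\log T}. \tag{14}
$$

*Proof of (13):* For $t=1$, the left side is $\frac12\mathbb E|Y_{i,1}|\le\lambda/2$. For $t\ge2$, apply $[x]^+\le e^{\theta x}/(e\theta)$ with $\theta=2\alpha\sqrt{n\log t}/\lambda$. By (12) and $e\sqrt{\log2}>2$,

$$
\mathbb E\Big[-Y_{i,n}-\lambda\sqrt{\tfrac{\log t}n}\Big]^+\le\frac{e^{\alpha\log t-2\alpha\log t}}{e\theta}\le\frac{\lambda t^{-\alpha}}{4\sqrt n}.
$$

Since $\mu_i\le r_{\max}$, the variable $[\mu_i-\hat R_i(t)]^+$ equals this positive part at $n=z_i(t)$. It is therefore at most the sum of these positive parts over $1\le n\le t$. Now use $\sum_{n\le t}n^{-1/2}\le2\sqrt t$.

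*Proof of (14):* Write $n(t)=z_{a(t)}(t)$. By (7),

$$
\hat R_{a(t)}(t)-\mu_{a(t)}\le Y_{a(t),n(t)}+\lambda\sqrt{\log T/n(t)}.
$$

Probing a precoder increases its count, so the pairs $(a(t),n(t))$ are distinct. The Cauchy–Schwarz inequality, (12), and $\sum_{n<T}1/n\le2\log T$ give

$$
\mathbb E\sum_tY_{a(t),n(t)}\le\Big(T\sum_{i=1}^J\sum_{n<T}\mathbb EY_{i,n}^2\Big)^{1/2}\le\lambda\sqrt{JT\log T}.
$$

If $a(t)=i$ in $m_i$ slots, distinctness also gives $\sum_tn(t)^{-1/2}\le\sum_i2\sqrt{m_i}\le2\sqrt{JT}$. Adding the two contributions proves (14). ∎

*Proof of Theorem 2:* Average (11) over an optimizer $q$ of (6). The last term becomes nonpositive, and the left side telescopes to $Q(T)^2/2\ge0$. Thus

$$
\sum_t\hat R_{S(t)}(t)\ge\sum_t\sum_Sq_S\hat R_S(t)-\frac{DT}V.
$$

Applying (13) to a fixed member of $S$ with the largest mean gives $\mathbb E\hat R_S(t)\ge\mu_S-\lambda/(2\sqrt t)$. Hence

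$$
\sum_t\mathbb E\hat R_{S(t)}(t)\ge(T-1)\mathrm{Rew}^\circ-\lambda\sqrt{T-1}-\frac{DT}V. \tag{15}
$$

Let $a(t)$ be the first member of $S(t)$ with the largest value of $\hat R_i(t)$. It is determined before the rates of slot $t$ are drawn, so $\mathbb ER(t)\ge\mathbb ER_{a(t)}(t)=\mathbb E\mu_{a(t)}$. By (14),

$$
\sum_t\mathbb ER(t)\ge\sum_t\mathbb E\hat R_{S(t)}(t)-3\lambda\sqrt{JT\log T}. \tag{16}
$$

Combine (15) and (16) with $R(0)\ge\mathrm{Rew}^\circ-\Delta r$ and $T-1\le JT\log T$. Dividing by $T$ gives (10). ∎

## Appendix D: Proof for the Set-Level Variant (Theorem 3)

Lemma 1 applies to the $M$ sets viewed as arms, one of which is selected per slot. We apply it to $\hat X_S$ with $\alpha=1$. We also apply it to $-\check C_S$, which is the index (7) for the observations $-C_S\in[-p_{\max},0]$, with $p_{\max}$ in place of $\lambda$ and with $\alpha=2$.

Let $q$ optimize (4). Since $0\le Q(t)\le tp_{\max}$ and $\sum_Sq_Sc_S\le p$, (13) gives

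$$
\mathbb E\Big[Q(t)\Big(\sum_Sq_S\check C_S(t)-p\Big)\Big]\le tp_{\max}\sum_Sq_S\,\mathbb E\big[\check C_S(t)-c_S\big]^+\le\frac{p_{\max}^2}{2\sqrt t}.
$$

Because $\check C_S(t)\in[0,p_{\max}]$, inequality (11) holds with $\hat X_S$ and $\check C_S$ in place of $\hat R_S$ and $P_S$. Averaging over $q$, summing over $t$, and taking expectations yields

$$
0\le\tfrac12\mathbb EQ(T)^2\le DT+p_{\max}^2\sqrt T+V\sum_t\mathbb E\Big[\hat X_{S(t)}(t)-\sum_Sq_S\hat X_S(t)\Big]. \tag{17}
$$

By (13), (14), and $\mathbb ER(t)=\mathbb E\rho_{S(t)}$, the last sum is at most

$$
\sum_t\big(\mathbb ER(t)-\mathrm{Rew}^*\big)+\lambda\sqrt{T-1}+3\lambda\sqrt{MT\log T}.
$$

Rearranging, with $R(0)\ge\mathrm{Rew}^*-\Delta r$ and $T-1\le MT\log T$, gives the regret bound.

The last sum in (17) is also at most $T\Delta r$, so $\mathbb EQ(T)=O(\sqrt T)$ for fixed $V$. The queue update gives $\sum_t\check C_{S(t)}(t)\le pT+Q(T)$. Applying (14) to $-\check C_S$, we obtain

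$$
\sum_t\mathbb EP(t)=\sum_t\mathbb Ec_{S(t)}\le pT+\mathbb EQ(T)+3p_{\max}\sqrt{MT\log T}=pT+o(T).
$$

This proves (3). ∎
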